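\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}

\begin{document}
\title{A Short Stability Proof for Composite Learning Adaptive Control under Non-Persistent Partial Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Shen, Wang, Wen and L\"u on composite learning adaptive control with spectral forgetting and $\mu$-modification.
The theorem concerns a disturbance-free first-order plant that is linear in an unknown constant vector.
It states that, however poor the excitation, the tracking error and the excited component of the parameter estimation error converge exponentially to zero, and the unexcited component is bounded.
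All the required bounds on the excitation matrix come from one identity, obtained by moving a test vector so that the forgetting term cancels.
One Lyapunov computation then completes the proof.
No eigenvalue or spectral projection is differentiated.
The convergence rate is the original one and, like it, depends on the trajectory.
\end{abstract}

\section{Introduction}
An adaptive controller can learn an unknown vector $\theta\in\mathbb{R}^p$ only in the directions that its regressor $\phi(x)\in\mathbb{R}^{p\times n}$ has visited.
The usual excitation conditions ask for
\begin{equation}
	\int_{J}\phi(x(\tau))\phi(x(\tau))^T d\tau\geq \alpha I,\qquad \alpha>0.
\end{equation}
Persistent excitation (PE) requires this on every window $J$ of some fixed length, and interval excitation (IE) requires it on one window.
Both conditions refer to the closed-loop trajectory, which is not known at the design stage.
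Shen, Wang, Wen and L\"u \cite{shen} designed a controller that needs neither.
The purpose of this paper is to prove their main result, \cite[Theorem 2]{shen}, more simply.

\subsection{Literature Review}
Concurrent learning \cite{chowdhary} and composite learning \cite{pan,cho} store past data in a linear regression equation (LRE) $Z=W\theta$ and feed its residual into the parameter update law.
Once the excitation matrix $W$ is uniformly positive definite, a quadratic Lyapunov function gives exponential convergence.

Keeping $W$ bounded without losing weakly excited directions calls for nonuniform forgetting.
Selective forgetting was analyzed by Parkum, Poulsen and Holst \cite{parkum}, and forgetting within the current information subspace by Lai and Bernstein \cite{lai}.
Ogri \emph{et al.} \cite{ogri} recently proved two-sided bounds for a continuous-time directional forgetting law, using a Schur complement and the derivative of the largest eigenvalue.
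Their law differs from that of \cite{shen}, and they assume IE together with PE on a fixed subspace.

For rank-deficient excitation, Marino and Tomei \cite{marino} and Cao \emph{et al.} \cite{cao} estimate the parameter on a persistently excited subspace.
The $\mu$-modification of Mejia Uzeda and Broucke \cite{uzeda} adds leakage on the complementary subspace.
Patil \cite{patil} interprets partial excitation as restricted strong convexity of the accumulated loss.

The controller of \cite{shen} gives each eigenspace of $W$ its own forgetting factor and applies leakage on the null space of $W$.
Its analysis has two stages.
The first differentiates the spectral decomposition of $W$ and treats the spectral components of the regressor case by case.
The second splits the time axis at every increase of ${\rm rank}[W]$, decomposes the initial error accordingly, and uses three Lyapunov functions.
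An earlier version of \cite{shen} treats regulation without leakage.
We know of no proof of the theorem other than those in the versions of \cite{shen}.

\subsection{Contributions}
The difficulty lies in showing that forgetting neither removes a direction from the range of $W$ nor lets the smallest positive eigenvalue decay to zero, although the eigenvectors rotate.
The contributions are as follows.

\begin{itemize}
	\item [$\bullet$]
	We evaluate the quadratic form of $W-mI$ on a moving vector, chosen so that forgetting cancels (Lemma 1).
	The level $m=0$ gives positive semidefiniteness and the null space of $W$.
	Small positive levels give the lower bound on its positive eigenvalues, and large levels give the upper bound (Theorem 1).
	\item [$\bullet$]
	We deduce \cite[Theorem 2]{shen}, for the same first-order plant and with the same trajectory-dependent rate, from one Lyapunov function and one constant projection (Theorem 2).
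	The regularity conditions that \cite{shen} leaves implicit are stated in Assumption 1.
	\item [$\bullet$]
	We account for leakage in directions that are excited only later.
	An example shows that the resulting term in the overshoot constant, which is absent from an intermediate estimate of \cite{shen}, cannot be dropped.
\end{itemize}

The controller, the error decomposition, the Lyapunov function and the expression for the rate are due to \cite{shen}.
Proving positivity for a Lyapunov or Riccati equation through an associated linear flow is classical \cite{reid,dieci}.
Nested null spaces of Gram matrices are used in adaptive control by Karafyllis, Kontorinaki and Krstic \cite{karafyllis}.
What we add is the observation that a divided difference puts every needed shift $W-mI$ within reach of the classical argument.
The extension to high-order systems in \cite[Theorem 3]{shen} is a separate result and is not treated here.

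Section II recalls the controller and gives the proof.
Section III contains the example, and Section IV concludes.

\textbf{Notations.}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, so that $\|\phi\|^2=\lambda_{\max}(\phi\phi^T)$.
Inequalities between symmetric matrices refer to their quadratic forms, and all projections are orthogonal.
For a symmetric $W$, we write $\mathcal{R}[W]$ for its range, $\mathcal{N}[W]$ for its null space, and $W^{\bot}$ for the projection onto $\mathcal{N}[W]$.
Its smallest positive eigenvalue is $\lambda_{\min}^+(W)$, with $\lambda_{\min}^+(0)=\infty$.
If $W=\sum_k\lambda_kE_k$ is the spectral decomposition, then $g(W)=\sum_k g(\lambda_k)E_k$.
For continuous $g$, the map $W\mapsto g(W)$ is continuous, because $g$ is a locally uniform limit of polynomials.
Along a trajectory, $\phi$ stands for $\phi(x(t))$.

\section{Composite Learning Adaptive Control}
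The plant is
\begin{equation}
	\dot{x}=f(x)+u+\phi(x)^T\theta, \label{model}
\end{equation}
with state $x\in\mathbb{R}^n$, input $u\in\mathbb{R}^n$, known maps $f$ and $\phi$, and an unknown constant $\theta\in\mathbb{R}^p$.

\subsection{Problem Formulation and Preliminaries}
Given a reference $x_r$ and an estimate $\hat{\theta}$, put $e=x-x_r$ and $\tilde{\theta}=\theta-\hat{\theta}$.
Fix $k_e,k_{\theta},\gamma>0$, $\mu\geq0$ and $0<\sigma_{\min}<\sigma_{\max}$.
\\
\textbf{Forgetting factor:}
The forgetting factor of \cite{shen} can be written as $\beta(\lambda,x)=\|\phi(x)\|^2b(\lambda)$, where
\begin{equation}
	b(\lambda)=\min\left\{1,\max\left\{0,\frac{\lambda-\sigma_{\min}}{\sigma_{\max}-\sigma_{\min}}\right\}\right\}.
\end{equation}
For a level $m\notin[\sigma_{\min},\sigma_{\max}]$, define
\begin{equation}
	g_m(\lambda)=\frac{b(\lambda)-b(m)}{\lambda-m},\qquad A_m=\|\phi\|^2g_m(W), \label{Am}
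\end{equation}
with $g_m(m)=0$.
Since $b$ is constant near $m$, the function $g_m$ is continuous on $\mathbb{R}$.
\\
\textbf{LRE:}
In this notation, the symmetric matrix $W$ and the vector $Z$ of \cite{shen} are generated by
\begin{align}
	\dot{W}&=\phi\phi^T-\|\phi\|^2b(W)=\phi\phi^T-A_0W, \label{W}\\
	\dot{Z}&=\phi\,\big(\dot{x}-f(x)-u\big)-A_0Z, \label{Z}
\end{align}
with $W(0)=0$ and $Z(0)=0$.
\\
\textbf{Adaptive control law:}
The controller of \cite{shen} is
\begin{align}
	u&=-k_ee-f(x)-\phi^T\hat{\theta}+\dot{x}_r, \label{control}\\
	\dot{\hat{\theta}}&=\gamma\phi e+\gamma k_{\theta}(Z-W\hat{\theta})-\mu W^{\bot}\hat{\theta}. \label{update}
\end{align}

\begin{assumption}
	The map $\phi$ is continuous.
	The reference $x_r$ is continuous and piecewise continuously differentiable, and $x_r$, $\dot{x}_r$ are bounded.
\end{assumption}

The two continuity requirements are discussed in Remark 3.
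Because $W^{\bot}$ can jump, a \emph{solution} means a locally absolutely continuous function that satisfies the equations almost everywhere.
Formulas for derivatives are understood in the same sense.
\emph{Non-persistent partial excitation} means that ${\rm rank}[W(t)]<p$ for all $t$.
Our proof covers this case and the full-rank case together.

The following identity is the main tool.

\begin{lemma}
	Let $x$ be continuous and let $W$ satisfy (\ref{W}) on $[0,t]$.
	Fix $m\notin[\sigma_{\min},\sigma_{\max}]$ and $v\in\mathbb{R}^p$.
	Let $y$ be the solution on $[0,t]$ of the linear equation
	\begin{equation}
		\dot{y}=\tfrac{1}{2}A_my,\qquad y(t)=v, \label{test}
	\end{equation}
	and put $q=y^T(W-mI)y$.
	Then
	\begin{equation}
		\dot{q}=\|\phi^Ty\|^2-b(m)\|\phi\|^2\|y\|^2. \label{identity}
	\end{equation}
	If $m<\sigma_{\min}$, then $\dot{q}=\|\phi^Ty\|^2\geq0$, and $A_m$ vanishes on $\mathcal{N}[W]$ and maps into $\mathcal{R}[W]$.
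\end{lemma}

\begin{proof}
	The symmetric matrices $A_m$ and $W$ commute, so
	\[
		\dot{q}=y^T\dot{W}y+y^TA_m(W-mI)y.
	\]
	By (\ref{Am}), $A_m(W-mI)=\|\phi\|^2\big(b(W)-b(m)I\big)$.
	Substituting (\ref{W}) cancels $b(W)$ and leaves (\ref{identity}).
	If $m<\sigma_{\min}$, then $b(m)=0$ and $g_m(0)=0$, which gives the last assertion.
\end{proof}

Existence of solutions on $[0,\infty)$ is taken for granted in \cite{shen}.
The next lemma, proved in the Appendix, supplies it.
It is not used in the proofs of Theorems 1 and 2.

\begin{lemma}
	Under Assumption 1, the closed loop (\ref{model}), (\ref{W})--(\ref{update}) has a solution for all $x(0)$ and $\hat{\theta}(0)$, and every solution extends to $[0,\infty)$.
\end{lemma}

\subsection{Analysis of Linear Regression Equation}

\begin{theorem}
	Let $\phi$ be continuous, and let $W$, $Z$ be generated by (\ref{W}), (\ref{Z}) along a solution of (\ref{model}) with any input.
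	The following statements hold on the interval of existence.
	\begin{itemize}
		\item [\textbf{(i)}]
		$Z=W\theta$ and $0\leq W\leq\sigma_{\max}I$.
		\item [\textbf{(ii)}]
		For $t>0$, $W(t)v=0$ if and only if $\phi(x(\tau))^Tv=0$ for all $\tau\in[0,t]$.
		Hence $\mathcal{R}[W(t)]$ is spanned by the columns of the matrices $\phi(x(\tau))$, $\tau\in[0,t]$, and is nondecreasing in $t$.
		\item [\textbf{(iii)}]
		If $s\leq t$ and $\mathcal{R}[W(s)]=\mathcal{R}[W(t)]$, then
		\begin{equation}
			\lambda_{\min}^+(W(t))\geq\min\big\{\sigma_{\min},\lambda_{\min}^+(W(s))\big\}. \label{gap}
		\end{equation}
	\end{itemize}
\end{theorem}

\begin{proof}
	\textbf{(i)}
	By (\ref{model}), (\ref{W}) and (\ref{Z}), the vector $D=Z-W\theta$ satisfies $\dot{D}=-A_0D$ and $D(0)=0$, so $D=0$.
	Lemma 1 with $m=0$ gives $v^TW(t)v=q(t)\geq q(0)=0$ for every $v$.
	For $m>\sigma_{\max}$ we have $b(m)=1$, so (\ref{identity}) gives $q(t)\leq q(0)\leq0$.
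	Thus $W(t)\leq mI$ for every such $m$.
	\vspace{0.1cm}
	\\
	\textbf{(ii)}
	Let $W(t)v=0$ and take $m=0$.
	Then $q$ is nondecreasing and vanishes at $0$ and at $t$, so it vanishes on $[0,t]$.
	Since $W\geq0$, this forces $Wy=0$.
	Hence $\dot{y}=\frac12A_0y=0$ and $y\equiv v$.
	Now $\dot{q}=0$ reads $\phi^Tv=0$.
	Conversely, if $\phi^Tv=0$ on $[0,t]$, then $D=Wv$ satisfies $\dot{D}=-A_0D$ and $D(0)=0$, so $W(t)v=0$.
	\vspace{0.1cm}
	\\
	\textbf{(iii)}
	By (ii), $\mathcal{R}[W]$ is a fixed subspace $\mathcal{S}$ on $[s,t]$.
	Take $v\in\mathcal{S}$ and any $m$ smaller than the right side of (\ref{gap}).
	On $[s,t]$ we have $\dot{y}=\frac12A_my\in\mathcal{S}$, so $y(s)\in\mathcal{S}$.
	Since $m<\lambda_{\min}^+(W(s))$, it follows that $q(s)\geq0$.
	Therefore
	\[
		v^TW(t)v-m\|v\|^2=q(t)\geq q(s)\geq0.
	\]
	Letting $m$ increase to the right side of (\ref{gap}) proves (iii).
\end{proof}

\begin{remark}
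	A fixed test vector does not give this monotonicity.
	Take $W={\rm diag}(\lambda,0,0)$ with $\lambda>\sigma_{\min}$, $\phi=[0,0,1]^T$ and $v=[\epsilon,1,0]^T$ with $\epsilon\neq0$.
	Then $v^TWv=\epsilon^2\lambda$ can be arbitrarily small, and yet $v^T\dot{W}v=-\epsilon^2b(\lambda)<0$.
	The motion (\ref{test}) compensates exactly for this loss.
\end{remark}

\subsection{Decomposition of Parameter Estimation Error}
As in \cite{shen}, the excited and unexcited components are
\begin{equation}
	\tilde{\theta}_e=(I-W^{\bot})\tilde{\theta},\qquad \tilde{\theta}_u=W^{\bot}\tilde{\theta}.
\end{equation}
Consider a solution on $[0,\infty)$.
A nondecreasing family of subspaces of $\mathbb{R}^p$ is eventually constant.
By Theorem 1 (ii), there are thus a subspace $\mathcal{S}$ and a smallest $t_{\kappa}\geq0$ such that $\mathcal{R}[W(t)]=\mathcal{S}$ for all $t>t_{\kappa}$.
Moreover, $\mathcal{S}$ contains the ranges of $\phi$ and $W$ at every time.
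Let $P$ be the projection onto $\mathcal{S}$.
Then, for all $t\geq0$,
\begin{equation}
	P\phi=\phi,\qquad PW=W,\qquad W^{\bot}=(I-P)+\Pi, \label{P}
\end{equation}
where $\Pi(t)$ is the projection onto $\mathcal{S}\cap\mathcal{N}[W(t)]$.
In particular, $\Pi(t)=0$ for $t>t_{\kappa}$, and $\|\tilde{\theta}_e\|\leq\|P\tilde{\theta}\|$ at all times.

\subsection{Stability Analysis}
Since $Z=W\theta$, the closed-loop errors obey
\begin{align}
	\dot{e}&=-k_ee+\phi^T\tilde{\theta}, \label{closed-e}\\
	\dot{\tilde{\theta}}&=-\gamma\phi e-\gamma k_{\theta}W\tilde{\theta}+\mu W^{\bot}\hat{\theta}. \label{closed-theta}
\end{align}
We use the function called $V_{e,\kappa}$ in \cite{shen},
\begin{equation}
	V=\frac{1}{2}\|e\|^2+\frac{1}{2\gamma}\|P\tilde{\theta}\|^2. \label{V}
\end{equation}
Fix any $t_s>t_{\kappa}$ and set
\begin{align*}
	\rho&=\min\big\{\sigma_{\min},\lambda_{\min}^+(W(t_s))\big\}>0,\\
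	\underline{c}&=2\min\{k_e,\gamma k_{\theta}\rho\}>0,\qquad
	\bar{V}=V(0)+\frac{\mu t_{\kappa}}{4\gamma}\|\theta\|^2.
\end{align*}

\begin{theorem}
	Under Assumption 1, and with no excitation condition, every solution of (\ref{model}), (\ref{W})--(\ref{update}) on $[0,\infty)$ satisfies
	\begin{gather}
		\frac{1}{2}\|e\|^2+\frac{1}{2\gamma}\|\tilde{\theta}_e\|^2\leq V\leq\bar{V}\exp\big(-\underline{c}(t-t_s)\big), \label{decay}\\
		\|\tilde{\theta}_u\|\leq\|\tilde{\theta}\|\leq\sqrt{2\gamma\bar{V}}+\|\theta\|+\|\hat{\theta}(0)\| \label{bounded}
	\end{gather}
	for all $t\geq0$, with the trajectory-dependent constants defined above.
	Thus $e$ and $\tilde{\theta}_e$ converge exponentially to zero, and $\tilde{\theta}_u$ is bounded.
\end{theorem}

\begin{proof}
	By (\ref{P})--(\ref{closed-theta}), the cross terms in $\dot{V}$ cancel, and
	\begin{equation}
		\dot{V}=-k_e\|e\|^2-k_{\theta}\tilde{\theta}^TW\tilde{\theta}+\frac{\mu}{\gamma}\tilde{\theta}^T\Pi\hat{\theta}. \label{dotV}
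	\end{equation}
	The first two terms are nonpositive.
	The last vanishes for $t>t_{\kappa}$, and at all times
	\begin{equation}
		4\tilde{\theta}^T\Pi\hat{\theta}\leq\|\Pi(\tilde{\theta}+\hat{\theta})\|^2\leq\|\theta\|^2. \label{leak}
	\end{equation}
	Hence $V\leq\bar{V}$ on $[0,\infty)$, which proves (\ref{decay}) for $t\leq t_s$.
	For $t\geq t_s$, Theorem 1 (iii) gives $W\geq\rho P$.
	Then (\ref{dotV}) yields $\dot{V}\leq-\underline{c}V$, which proves (\ref{decay}) for $t\geq t_s$.

	Multiplying (\ref{closed-theta}) by $I-P$ and using (\ref{P}) gives $(I-P)\dot{\hat{\theta}}=-\mu(I-P)\hat{\theta}$.
	Therefore
	\begin{equation}
		\tilde{\theta}(t)=P\tilde{\theta}(t)+(I-P)\big(\theta-\exp(-\mu t)\hat{\theta}(0)\big). \label{explicit}
	\end{equation}
	Together with $\|P\tilde{\theta}\|^2\leq2\gamma\bar{V}$, this proves (\ref{bounded}).
\end{proof}

\begin{remark}
	The rate $\underline{c}$ is the one in the proof of \cite[Theorem 2]{shen}.
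	Compared with that proof, we need no derivative of the spectral decomposition, no analysis between successive rank increases, and only one of the three Lyapunov functions.
	The monotonicity of $\mathcal{R}[W]$ and the bound (\ref{gap}) are inferred in \cite{shen} from the shape of the forgetting factor.
	Here they are derived from (\ref{identity}), which is unaffected by rotating eigenvectors or changing multiplicities.
	The only properties of $b$ used for (\ref{decay}) and (\ref{bounded}) are that it is continuous and vanishes on $(-\infty,\sigma_{\min}]$.
\end{remark}

\begin{remark}
	No regularity of $\phi$ is specified in \cite{shen}.
	If $\phi$ is merely Borel measurable and locally bounded, then so is $A_m$, and the proofs above apply to every solution that exists.
	The only change is that $\phi^Tv=0$ in Theorem 1 (ii), and hence $P\phi=\phi$ in (\ref{P}), hold almost everywhere; the span in Theorem 1 (ii) is then taken outside a null set of times.

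	The reference is called piecewise continuous in \cite{shen}, but the analysis there integrates (\ref{closed-e}) and so presumes that it has no jumps.
	Some such restriction is necessary: jumps of $x_r$ are jumps of $e$, so recurring jumps of a fixed size rule out convergence.
	Finitely many jumps only change $\bar{V}$, provided that $t_s$ is chosen after the last one.
\end{remark}

\begin{remark}
	Theorems 1 and 2 show that $x$, $\hat{\theta}$, $W$ and $Z$ are bounded, and so is $u$ if $f$ is locally bounded.
	If $\mu=0$, then (\ref{explicit}) shows that $(I-P)\tilde{\theta}$ is constant.
	If $\mu>0$, then (\ref{decay}) and (\ref{explicit}) show that $\hat{\theta}$ converges exponentially to $P\theta$.
	By Theorem 1 (ii), the parameters consistent with the observed trajectory form the set $\theta+\mathcal{S}^{\bot}$, and $P\theta$ is its element of least norm.
\end{remark}

\section{An Example with Delayed Excitation}
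The proof in \cite{shen} passes through the estimate (\ref{decay}) with $V(0)$ in place of $\bar{V}$.
This estimate is not part of the statement of \cite[Theorem 2]{shen}.
Theorem 2 recovers it whenever $\mu t_{\kappa}=0$, but it is false in general.

Take $n=1$, $p=2$, $f=0$, $\mu>0$, and
\begin{equation}
	\begin{aligned}
		\phi(x)&=[\max\{x,0\},0]^T, & x_r(t)&=-\cos t,\\
		\theta&=\hat{\theta}(0)=[1,0]^T, & x(0)&=-1.
	\end{aligned}
\end{equation}
Until $x$ first reaches zero, we have $\phi=0$, $W=0$ and $W^{\bot}=I$.
Hence $e=0$ and $\hat{\theta}(t)=\exp(-\mu t)\theta$ on $[0,\pi/2]$.
At $t=\pi/2$ the state crosses zero with $\dot{x}=1$.
By Theorem 1 (ii), $t_{\kappa}=\pi/2$ and $\mathcal{S}={\rm span}\{[1,0]^T\}$, so ${\rm rank}[W(t)]<p$ for all $t$.
However,
\begin{equation}
	V(0)=0,\qquad V(\pi/2)=\frac{\big(1-\exp(-\mu\pi/2)\big)^2}{2\gamma}>0.
\end{equation}
The leakage erodes a correct initial estimate before its direction is excited.
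No bound proportional to $V(0)$ can therefore hold, and the second term of $\bar{V}$ cannot be omitted.

\section{Conclusion}
We have reproved the main theorem of \cite{shen} for its first-order plant, with the original convergence rate and an explicit overshoot constant.
Along a test vector driven by a divided difference of the forgetting factor, the quadratic form of $W-mI$ is monotone for every level $m$ outside $[\sigma_{\min},\sigma_{\max}]$.
This controls both the range and the spectrum of the excitation matrix.
The closed-loop analysis then reduces to one Lyapunov computation on a fixed subspace.

\appendix
\begin{proof}[Proof of Lemma 2]
	First consider a solution on $[0,T)$ with $T<\infty$.
	The computations (\ref{dotV}) and (\ref{leak}) remain valid with $I$ in place of $P$ and $W^{\bot}$ in place of $\Pi$.
	They give
	\[
		\frac{d}{dt}\left(\frac{1}{2}\|e\|^2+\frac{1}{2\gamma}\|\tilde{\theta}\|^2\right)\leq\frac{\mu}{4\gamma}\|\theta\|^2.
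	\]
	With Theorem 1 (i), this bounds $(e,\hat{\theta},Z,W)$ on $[0,T)$, and hence also its derivative.
	So the solution extends to $[0,T]$.

	Next consider a solution on $[0,T]$, where $T=0$ stands for the initial data.
	Delete the leakage term from (\ref{update}) for $t>T$.
	The equations for $(e,\hat{\theta},Z,W)$ then have a continuous right side, so Peano's theorem gives a continuation to some $[T,T+\delta]$.
	Theorem 1 applies to it, because that theorem allows any input.
	The ranges of $W$ are thus nested, and after decreasing $\delta$ we may assume that $W^{\bot}$ equals a constant $Q$ on $(T,T+\delta]$.
	On this interval $\phi^TQ=0$ and $WQ=0$, so $Q\hat{\theta}$ is constant.
	Now replace $\hat{\theta}(t)$, for $t\geq T$, by
	\[
		\hat{\theta}^{*}(t)=\hat{\theta}(t)+\big(\exp(-\mu(t-T))-1\big)Q\hat{\theta}(T).
	\]
	This leaves $\phi^T\hat{\theta}$ and $W\hat{\theta}$ unchanged and adds $-\mu Q\hat{\theta}^{*}$ to the derivative.
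	Hence $(x,\hat{\theta}^{*},Z,W)$ solves the original closed loop on $[T,T+\delta]$.

	By Zorn's lemma every solution has a maximal extension, and the two steps show that its domain is $[0,\infty)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{shen}
J.~Shen, W.~Wang, C.~Wen, and J.~L\"u, ``Composite learning adaptive control under non-persistent partial excitation,'' arXiv:2408.01731. An earlier version (2024) is titled ``Composite learning adaptive control without excitation condition.'' Theorem numbers refer to the later version.

\bibitem{chowdhary}
G.~Chowdhary and E.~Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. 49th IEEE Conf. Decision and Control}, 2010.

\bibitem{pan}
Y.~Pan and H.~Yu, ``Composite learning robot control with guaranteed parameter convergence,'' \emph{Automatica}, vol.~89, 2018.

\bibitem{cho}
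N.~Cho, H.-S.~Shin, Y.~Kim, and A.~Tsourdos, ``Composite model reference adaptive control with parameter convergence under finite excitation,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

\bibitem{parkum}
J.~Parkum, N.~K.~Poulsen, and J.~Holst, ``Recursive forgetting algorithms,'' \emph{Int. J. Control}, vol.~55, no.~1, pp.~109--128, 1992.

\bibitem{lai}
B.~Lai and D.~S.~Bernstein, ``SIFt-RLS: Subspace of information forgetting recursive least squares,'' arXiv:2404.10844, 2024.

\bibitem{ogri}
T.~E.~Ogri, T.~Satharasi, M.~Qureshi, K.~Volle, and R.~Kamalapurkar, ``On sparsity and directional forgetting in adaptive control,'' arXiv:2609.23932, 2026.

\bibitem{marino}
R.~Marino and P.~Tomei, ``On exponentially convergent parameter estimation with lack of persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~159, 2022.

\bibitem{cao}
G.~Cao, S.~Wang, M.~Guay, J.~Wang, Z.~Duan, and M.~M.~Polycarpou, ``Partial excitation in parameter learning,'' arXiv:2503.02235, 2025.

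\bibitem{uzeda}
E.~Mejia Uzeda and M.~E.~Broucke, ``Robust parameter adaptation and the $\mu$-modification,'' \emph{Syst. Control Lett.}, vol.~171, 2023.

\bibitem{patil}
O.~S.~Patil, ``Adaptive control as an information gradient flow: Excitation, constraints, energy, and stochastic learning,'' arXiv:2610.04822, 2026.

\bibitem{reid}
W.~T.~Reid, \emph{Riccati Differential Equations}. New York: Academic Press, 1972.

\bibitem{dieci}
L.~Dieci and T.~Eirola, ``Positive definiteness in the numerical solution of Riccati differential equations,'' \emph{Numer. Math.}, vol.~67, pp.~303--313, 1994.

\bibitem{karafyllis}
I.~Karafyllis, M.~Kontorinaki, and M.~Krstic, ``Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters,'' arXiv:1811.10833, 2018.

\end{thebibliography}

\end{document}
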